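# Lower Bounds for Learning Concatenations of Locally Testable Languages from Positive Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kobayashi and Yokomori proved that the classes $CLT^{\le k}$ and $CLTS^{\le k}$ of concatenations of (strictly) locally testable languages are identifiable in the limit from positive data. They also gave an efficient learner, not class preserving, for the locally parsable subclass $(k,l)$-$CLTS$. This paper presents limits on improving these results.

Fix any alphabet with at least two letters, and let $n$ be the length of the first example. We first construct concatenations which omit just one string, of exponential length, among all strings of length at least $n$. The construction shows that, for $k\ge 64$, the number of examples, the length of examples and the number of mind changes required in the worst case are all $2^{\Theta(n)}$. For every $k\ge2$, at least $2^n$ examples and $2^{\Omega(\sqrt n)}$ mind changes are required. Then we prove that $CLTS^{\le1}$ has a consistent, conservative and class preserving learner with polynomial update time if and only if $\mathrm P=\mathrm{NP}$. Further, when the alphabet is part of the input, $(k,l)$-$CLTS$ has no such learner for any $k\ge2$ and $l\ge1$, unless $\mathrm P=\mathrm{NP}$.

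## 1 Introduction

In Gold's identification in the limit [Gol67], a learner reads examples of an unknown language and must eventually settle on a correct description of it. Positive examples do not suffice for all regular languages. They do suffice for several subclasses, such as the $k$-reversible languages [Ang82] and the strictly $k$-testable languages (see [HKY98]).

Motivated by biological sequences whose local features change from region to region, Kobayashi and Yokomori [KY94] studied concatenations of locally testable languages. Their proof that $CLT^{\le k}$ and $CLTS^{\le k}$ are identifiable uses finite elasticity and gives no bound on resources. Their efficient algorithm makes two concessions: the target must be *locally parsable*, and the conjectures may lie outside the target class. They suggested, without proof, that the first concession reflects the intractability of locating concatenation points, and they asked whether the second can be removed.

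We prove lower bounds on each of these points. To our knowledge, none was previously known for these classes. The closest earlier results are of two kinds.

First, hardness is known for consistent learning of pattern languages [WZ94] and for proper PAC learning of shuffle ideals [AAEK13], but these results use negative examples. With positive data, the central task is to find a minimal language containing a sample. For pattern classes with mild closure properties, this task is tractable exactly when membership is [FMMS18]. We show that it is NP-hard for $CLTS^{\le1}$, although membership is easy and the factors come from a fixed finite list.

Second, the technique of describing all strings which are *not* valid computations [MS72] yields expressions whose shortest omitted string is exponentially long [EKSW05]. This holds even for partially ordered automata over two letters [KMT17], and we borrow the technique and the style of block coding used there. Those expressions are unions of error detectors, whereas our classes are not closed under union. Unions are simulated inside a concatenation in [MNS09], to prove inclusion problems hard. We need more, namely exact control of the whole language. Exponential sample bounds for a different task, language generation from locally threshold testable languages over growing alphabets, appear in [ABCK25].

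Section 2 recalls the language classes. Section 3 constructs concatenations which omit few strings, and long chains of concatenations. Section 4 derives the bounds on examples and mind changes, and then the bounds on update time.

## 2 Concatenations of Locally Testable Languages

Let $\Sigma$ be a finite alphabet containing $0$ and $1$. It is fixed except in subsection 4.4, and asymptotic constants may depend on $\Sigma$ and $k$. A *language* is a nonempty subset of $\Sigma^+$. We write $\Sigma^{\ge n}$ for the set of strings of length at least $n$, and $\Sigma^{[1,j]}$ for the set of strings of length between $1$ and $j$. A substring of $w$ is *interior* if it has an occurrence using neither the first nor the last letter of $w$.

We follow the definitions of [MP71, KY94]. A language $L$ is *$k$-testable* if, for $|w|\ge k$, membership of $w$ depends only on its prefix, its suffix and its set of interior substrings of length $k$. It is *strictly $k$-testable* if there is a *triple* $\langle A,B,C\rangle$ of subsets of $\Sigma^k$ such that, for $|w|\ge k$, we have $w\in L$ iff that prefix is in $A$, that suffix is in $B$, and all those interior substrings are in $C$. Strings shorter than $k$ are unconstrained.

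The class $CLT^{\le k}$ consists of the concatenations $L_1\cdots L_m$ in which each *factor* $L_i$ is $j$-testable for some $j\le k$. Its subclass $CLTS^{\le k}$ is obtained by requiring strict testability. A *parse* of $w$ is a decomposition of $w$ into *pieces* belonging to $L_1,\dots,L_m$ in this order.

There are finitely many possible factors, all regular, and a concatenation containing a string of length $n$ has at most $n$ factors. Hence we have the following.

**Lemma 1** A string of length $n$ belongs to $2^{O(n)}$ languages of $CLT^{\le k}$. Each of them has a nondeterministic automaton with $O(n)$ states.

**Example 1** The languages $\Sigma^+$ and $\Sigma^{[1,2]}$ are strictly 1-testable, so $\Sigma^{\ge n}=(\Sigma^+)^n$ is in $CLTS^{\le1}$. The languages $\Sigma^{[1,3]}$ and $\Sigma\cup\{100\}$ are strictly 2-testable, with triples $\langle\Sigma^2,\Sigma^2,\emptyset\rangle$ and $\langle\{10\},\{00\},\emptyset\rangle$.

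Let $F$ and $G$ be sets of strings shorter than $k$, and let $1\le p\le k$. Then
$$(F\cup G\Sigma^*)\cap\Sigma^{\ge p}\qquad\text{and}\qquad(F\cup\Sigma^*G)\cap\Sigma^{\ge p}$$
are strictly $k$-testable, since membership of a string of length at least $k$ is decided by its prefix alone or by its suffix alone. □

**Example 2** For $t=t_1\cdots t_n\in\Sigma^n$, consider the concatenation whose $i$th factor is $\Sigma\cup(\Sigma-\{t_i\})\Sigma^*$. It contains $\Sigma^n$. Let $|w|>n$. If the $i$th letter of $w$ differs from $t_i$, we parse $w$ by giving one letter to every factor except the $i$th. Conversely, in any parse of $w$, let the $i$th piece be the first with more than one letter. This piece starts at the $i$th letter of $w$, which therefore differs from $t_i$. □

This example gives the next lemma.

**Lemma 2** For every $t\in\Sigma^n$, the language $\Sigma^{\ge n}-t\Sigma^+$ is in $CLTS^{\le2}$.

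## 3 Omitted Strings and Long Chains

### 3.1 Omitting the Runs of a Counter

In this subsection, $m\ge4$ is even, $p=21$, and $n=mp+2$. A *box* is a subset of $\{0,\dots,2^m-1\}$ obtained by prescribing some of the $m$ binary digits.

**Theorem 1** There are strings $z_x$ $(0\le x<2^m)$ of length $mp(2^m-x+1)+4$ such that, for every box $X$ and every $1\le t<2^m$, the language
$$P(X,t)=\Sigma^{\ge n}-\{z_x\mid x\in X,\ x\ge t\}$$
is in $CLTS^{\le64}$.

The string $z_x$ records a binary counter running from $x$ until it overflows. Each middle factor of our concatenation contains all of $\Sigma^p$, so it can hand a parse on to the next factor without changing the concatenation point modulo $p$. This residue remembers which test is in progress, and so takes the place of a union.

**The counter.** A *cell* is an element $(b,c,f)$ of $\Gamma=\{0,1\}^3$, consisting of a bit, a carry and a flag. It is *flagged* if $f=1$. Put $o=(0,1,1)$ and
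$$\phi\big((b,c,f),(b',c',f')\big)=(b\oplus d,\ b\wedge d,\ f),\qquad\text{where } d=c'\vee f'.$$
A *row* is a sequence of $m$ cells of which exactly the last is flagged. Its *value* is given by its bits, least significant first.

The sequence $u^x=u_1u_2\cdots$ begins with the row of value $x$ whose carries are all $0$. It continues by $u_{s+m}=\phi(u_s,u_{s+m-1})$ and stops at the first occurrence of $o$. This rule adds one to each row, so the rows of $u^x$ have values $x,x+1,\dots,2^m-1,0$.

**The code.** Identify $\Gamma$ with $\{1,\dots,8\}$, and define a homomorphism $h$ and the strings $z_x$ by
$$h(\gamma)=11\,0^{9+\gamma}\,1\,0^{9-\gamma}\in\Sigma^p,\qquad z_x=0\,h(u^x)\,110 .$$
For $1\le r\le9$, the string $\alpha_r=110^r$ is a prefix of every $h(\gamma)$. Let $h_r(u)$ be $h(u)$ with this prefix removed.

The *offset* of a substring is the number of letters before it. In $h(u)11$, the substring $11$ occurs exactly at the offsets divisible by $p$. This gives the following property.

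**(S)** In $h(u)11$, every occurrence of $h(\gamma)$ has offset $0$ modulo $p$, and every occurrence of $h_r(\gamma\delta)$ has offset $2+r$ modulo $p$. In both cases, the cells named are the cells of $u$ at that place.

A string is *malformed* if it is not a substring of any string of $h(\Gamma^*)$. No $z_x$ is malformed. Let $D$ be the set of malformed strings of length at most $3p$.

**The factors.** Let $G_j$ $(1\le j\le m)$ be the set of $j$th cells of the sequences $u^x$ with $x\in X$. Since $X$ is a box, $G_1\cdots G_m$ is exactly the set of their first rows. Let $t_1,\dots,t_m$ be the binary digits of $t$, least significant first. Let $E_j$ $(1\le j\le m/2)$ be the set of pairs of cells $\gamma\delta$ with bits $t_{2j-1},t_{2j}$. For $j=m/2$, we also require $\delta$ to be flagged.

We define $P=K_0K_1\cdots K_mK_{m+1}$ as follows.

- $K_0$ consists of $\Sigma$ and the strings having a prefix of length at most $p+3$ which is not a prefix of any string of $0h(G_1)11$.
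- $K_{m+1}$ consists of $\Sigma^{[1,3]}$ and the strings having a suffix of length at most $p+3$ which is not a suffix of $h(o)110$.
- For $1\le j\le m$, $K_j$ consists of $\Sigma^p$ and those strings in the table which are longer than $p$.

| Type | Factor | Strings |
|---|---|---|
| (a) | $j=1$ | $D$; $\ \Sigma^*h(\gamma)\alpha_\gamma$ for all $\gamma$; $\ \Sigma^*h(\gamma)\alpha_9$ for flagged $\gamma$ |
| (b) | $2\le j\le m$ | $D\Sigma^*$; $\ h(\Gamma-G_j)\Sigma^*$ |
| (c) | $2\le j\le m/2$ | $h_9(E_{j-1})\alpha_9$ |
| (d) | $j=m/2+1$ | $h_9(E_{m/2})\Sigma^*$ |
| (e) | $j=m$ | $h_\gamma(\delta\epsilon)\Sigma^*$ whenever $\delta=o$ or $\epsilon\ne\phi(\gamma,\delta)$ |

Since $3p=63$, every factor is strictly 64-testable by Example 1. Clearly $P\subseteq\Sigma^{\ge n}$. Theorem 1 therefore follows from the next two lemmas.

**Lemma 3** If $w\in\Sigma^{\ge n}-P$, then $w=z_x$ for some $x\in X$ with $x\ge t$.

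**Proof**

Let $|w|=n+e$, and let $w'$ be $w$ without its first and last letters. Let $w^{(j)}$ be the piece left for $K_j$ when $K_0$ and $K_{m+1}$ otherwise receive one letter each and the other middle factors receive $p$ letters each. Since $w\notin P$, we have $w^{(j)}\notin K_j$ for every $j$.

The strings $w^{(0)}$ and $w^{(m+1)}$ are the prefix and the suffix of $w$ of length $e+1$. Hence $e\ge3$, and $w$ begins with $011$ and ends with $110$. For $1\le j\le m$, the string $w^{(j)}$ has length $p+e$ and offset $(j-1)p$ in $w'$.

Let $u=u_1\cdots u_i$ be the longest sequence such that $h(u)11$ is a prefix of $w'$. We shall use the following observation.

**(∗)** Let $1\le s\le i-m$ and $\gamma=u_s$. Give one letter each to $K_0$ and $K_{m+1}$, the piece $h(u_1\cdots u_s)\alpha_\gamma$ to $K_1$, and $p$ letters to each of $K_2,\dots,K_{m-1}$. The remaining suffix of $w'$ begins with $h_\gamma(u_{s+m-1}u_{s+m})$. It is longer than $p$, and it is not in $K_m$.

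We first prove that $w'=h(u)11$. Suppose otherwise. Let $v$ consist of the $p+2$ letters of $w'$ from offset $ip$, or of all remaining letters if there are fewer. Then $v$ begins with $11$ and $|v|>2$.

If $v$ were not malformed, it would be a prefix of some $h(\gamma)11$, and a proper prefix by the maximality of $u$. It would then be a suffix of $w'$ and end with $11$, which no proper prefix longer than two letters does. So $v$ is malformed. Each case now gives a contradiction.

- Let $i=0$. If $e\ge p+2$, then $w^{(0)}$ begins with $0v$ and is in $K_0$. Otherwise $w^{(1)}\in D$, so $w^{(1)}\in K_1$.
- If $1\le i<m$, then $w^{(i+1)}$ begins with $v\in D$ and is in $K_{i+1}$.
- If $i=m$, then $w^{(m)}$ begins with $h(u_m)v\in D$ and is in $K_m$.
- If $i>m$, the suffix in (∗) for $s=i-m$ begins with $h_\gamma(u_{i-1}u_i)v\in D$ and is in $K_m$.

Thus $w=0h(u)110$. Since $e=(i-m)p+2\ge3$, we have $i>m$ and $e\ge p+2$. The conditions $w^{(j)}\notin K_j$ now give $u_j\in G_j$ for $1\le j\le m$, and $u_i=o$. By (∗) and (e), for $1\le s\le i-m$ we have
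$$u_{s+m-1}\ne o\qquad\text{and}\qquad u_{s+m}=\phi(u_s,u_{s+m-1}).$$
Therefore $u=u^x$ for some $x\in X$.

Suppose that $x<t$. Then some row, neither the first nor the last, has value $t$. Let the piece of $K_1$ end with $\alpha_9$ in the first cell of this row. Cross the row by $m/2-1$ pieces of type (c) and one piece of type (d). Since another row follows, the latter piece can be extended so as to leave exactly $p$ letters for each later middle factor and one for $K_{m+1}$. This gives $w\in P$, a contradiction. □

**Lemma 4** If $x\in X$ and $x\ge t$, then $z_x\notin P$.

**Proof**

Suppose that $z_x$ has a parse, and write $u^x=u_1\cdots u_\ell$. No piece is malformed. The piece of $K_0$ must be one letter, and that of $K_{m+1}$ has at most three letters. Let $\pi_j$ be the total length of the pieces of $K_1,\dots,K_j$. Then
$$\pi_m\in\{\ell p,\ \ell p+1,\ \ell p+2\},\qquad \ell>m. \tag{1}$$

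We prove by induction that one of the following holds for each $1\le j\le m$.

**(i)** $\pi_j=jp$.

**(ii)** $\pi_j=(s+j-1)p+2+\gamma$, where $u_s=\gamma$.

**(iii)** $\pi_j=(s+j-1+g)p+11$, where $u_s$ is flagged and $g$ is the number of pieces of type (c) so far.

For $j=1$ this follows from (a) and (S). A piece of length $p$ preserves each case, with the same $s$. By (S), a piece of type (c) can occur only in case (iii). It has length $2p$, so it preserves that case. It remains to exclude the other types.

A piece of type (b) for $K_j$ can occur only in case (i), and then implies $u_j\notin G_j$. This contradicts $x\in X$.

A piece of type (e) can occur only in case (ii), with the same $\gamma$. Its cells are then $\delta=u_{s+m-1}$ and $\epsilon=u_{s+m}$. This contradicts the definition of $u^x$.

A piece of type (d) can occur only in case (iii). Its second cell is $u_{s+m/2+g+1}$, where $0\le g\le m/2-1$. This cell is flagged, and consecutive flagged cells are $m$ apart, so $g=m/2-1$. Hence all of $K_2,\dots,K_{m/2}$ received pieces of type (c), and the row after $u_s$ has value $t$. But every row after the first has value $0$ or a value greater than $x$, whereas $1\le t\le x$.

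This completes the induction. For $j=m$, case (i) gives $\pi_m<\ell p$, and the other cases give a residue between $3$ and $11$ modulo $p$. Both contradict (1). □

### 3.2 Long Chains for $k=2$

If $X$ prescribes no digit, the languages $P(X,t)$ form a strictly increasing chain with $2^m-1$ members. A shorter chain, still of superpolynomial length, exists already for $k=2$.

**Theorem 2** For every $m\ge1$, $CLTS^{\le2}$ contains a chain of at least $2^m/m$ distinct languages which have a common string of length $O(m^2)$.

**Proof**

Put $q=2m+4$, $N=(m+1)q$ and $\Lambda=\{0\}\cup\{1,3,\dots,2m+1\}$. Call an index $j$ with $2\le j\le N$ a *guard* if $q$ divides none of the numbers $j+\sigma$ with $\sigma\in\Lambda$.

For $t\in\{0,1\}^m$, let $c_i$ be the number of ones among $t_1,\dots,t_{i-1}$, and put $j_i=iq-1-2c_i$. These indices increase with $i$, lie between $q-1$ and $mq-1$, and are not guards. Define
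$$Q_t=\Sigma^*1\cdot\Sigma^{[1,2]}\cdot M_2\cdots M_N\cdot(\Sigma^{[1,3]})^N,$$
where
$$M_j=\begin{cases}\Sigma\cup1\Sigma^*&\text{if $j$ is a guard, or $j=j_i$ with } t_i=0,\\ \Sigma\cup\{100\}&\text{if $j=j_i$ with } t_i=1,\\ \Sigma&\text{otherwise.}\end{cases}$$
Every $Q_t$ is in $CLTS^{\le2}$ and contains $1^{2N+1}$. Replacing each $M_{j_i}$ by $\Sigma$ gives a language $Q\subseteq Q_t$ which does not depend on $t$.

In a parse, call the last letter of the first piece the *anchor*, and give it position $0$. A piece of $M_j$ with more than one letter is a *hop* if $M_j=\Sigma\cup\{100\}$, and an *exit* otherwise. An exit can always be lengthened so that every later piece is one letter. Up to the first exit, the piece of $M_j$ starts at position $j+\sigma$. Here the *delay* $\sigma\le 2m+1$ is twice the number of earlier hops, plus one if the second piece has two letters.

The *room* of an occurrence of $1$ is the number of letters after it, minus $2N$. An anchor has nonnegative room. If $w\notin Q$, we have the following.

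**(A)** No $1$ of $w$ has room between $0$ and $2N$. Otherwise the last $N$ factors could absorb the extra letters.

**(B)** If a $1$ has nonnegative room and another $1$ lies $d$ positions later, where $3\le d\le N$, then $q$ divides $d$ and the second $1$ has nonnegative room.

The statement on room in (B) follows from (A). The only consecutive residues modulo $q$ in $\Lambda$ are $0$ and $1$. So, if $q$ does not divide $d$, then $d$ or $d-1$ is a guard. Taking the first $1$ as anchor, with delay $0$ or $1$, this guard has an exit at the second $1$. Then $w\in Q$, which proves (B).

Now consider any parse in $Q_t$ of a string $w\notin Q$. It has a hop or an exit, and the first of these is not at a guard. List the anchor and the first letters of the hops and exits, up to and including the first exit if there is one. Consecutive members of this list are between $3$ and $N$ positions apart. By (B), all have nonnegative room and positions divisible by $q$.

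There must be an exit, since otherwise the first letter of the last hop, at some $j_i$, would have room at most $2N+2-j_i\le2N$. By divisibility, a listed hop or exit at $j_i$ has delay exactly $1+2c_i$. So the delay stays in $\Lambda$, and the first exit is not at a guard. We conclude:

**(C)** The first exit is at some $j_i$ with $t_i=0$ and starts at position $iq$. For every $i'<i$ with $t_{i'}=1$, there is a hop at $j_{i'}$ starting at position $i'q$.

Order $\{0,1\}^m$ lexicographically. Let $t'<t$, with first difference at $i'$. If $i<i'$, the parse up to its first exit is also available in $Q_{t'}$. If $i>i'$, the hop at $j_{i'}$ becomes an exit in $Q_{t'}$. Hence $Q_t\subseteq Q_{t'}$.

Finally, let $s\in\{0,1\}^m$ be greatest among its cyclic rotations, and put
$$w_s=1\,0^{q-1}s_1\,0^{q-1}s_2\cdots0^{q-1}s_m\,0^{5N}.$$
For $t<s$ we have $w_s\in Q_t$: take the first letter as anchor, start with delay $1$, hop at each $1$ of $t$ before the first difference, and exit there.

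Every $1$ of $w_s$ has room greater than $2N+1$, and all distances between ones are divisible by $q$. Hence $w_s\notin Q$. If $w_s$ were in $Q_s$, then by (C) some suffix of $s$, padded with zeros, would be greater than $s$. So would a rotation of $s$, which is impossible. Thus the languages $Q_s$ for these $s$ are distinct, and there are at least $2^m/m$ of them. □

## 4 Learnability Results

### 4.1 Definitions

A *presentation* of $L$ is an infinite sequence whose set of members is $L$. A learner outputs a conjecture after each example. Its conjectures come from a recursively enumerable class $\mathcal R$ of representations with decidable membership, and $L(r)$ denotes the language of $r$. The learner *identifies* $\mathcal C$ if its conjectures converge to a representation of $L$ on every presentation of every $L\in\mathcal C$. It is *class preserving* if $\mathcal R$ represents exactly the languages of $\mathcal C$.

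The learner is *consistent* if each conjecture contains the examples read so far. It is *conservative* if it keeps any conjecture which contains them. We call it *efficient* if it is consistent and conservative and updates its conjecture in time polynomial in the total length of the examples. This is identification "with the conjectures updated in polynomial time" in the sense of [KY94].

A *mind change* is a change of conjecture. For a learner $\mathcal A$ for $\mathcal C$, let $\mu_{\mathcal A}(n)$ be the supremum of the number of mind changes over all presentations of languages of $\mathcal C$ whose first example has length $n$. A finite set $T\subseteq L$ is a *characteristic sample* of $L$ for $\mathcal A$ if $\mathcal A$ conjectures $L$ after every finite sequence from $L$ which includes $T$ (cf. [Hig97]). A language of $\mathcal C$ is *minimal for $S$* if it contains $S$ and no proper subset of it in $\mathcal C$ does.

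The following facts are standard (cf. [Ang80, LS06]).

**Lemma 5** Let $\mathcal A$ identify a class $\mathcal C$ with $\Sigma^+\in\mathcal C$.

**(1)** A characteristic sample of $L$ is contained in no $L'\in\mathcal C$ with $L'\subsetneq L$.

**(2)** If languages $L_1\subsetneq\dots\subsetneq L_c$ of $\mathcal C$ have a common string of length $n$, then $\mu_{\mathcal A}(n)\ge c-1$.

**(3)** Let $\mathcal A$ be consistent and conservative, and let $r$ be its conjecture after reading the members of a finite set $S$. Then no $L\in\mathcal C$ satisfies $S\subseteq L\subsetneq L(r)$. Further, $w\in L(r)$ iff $\mathcal A$ keeps $r$ when it next reads $w$.

**Proof**

If (1) failed, $\mathcal A$ would conjecture $L$ from some point on in a presentation of $L'$. For (2), begin with the common string, present $L_1$ until it is conjectured, then present $L_2$ until it is conjectured, and so on. In (3), if such an $L$ existed, we could continue with a presentation of $L$, and $\mathcal A$ would keep $r$ forever. The last assertion follows from consistency and conservativeness, since every finite sequence extends to a presentation of $\Sigma^+$. □

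### 4.2 Examples and Mind Changes

In this subsection, $\mathcal C$ is either $CLT^{\le k}$ or $CLTS^{\le k}$. We first record what exhaustive search achieves.

**Lemma 6** Let $\mathcal A$ keep its conjecture while it is consistent, and otherwise conjecture a language of $\mathcal C$ which is minimal for the examples. Then $\mathcal A$ identifies $\mathcal C$, and $\mu_{\mathcal A}(n)\le2^{O(n)}$. Every $L\in\mathcal C$ containing a string of length $n$ has a characteristic sample of total length $2^{O(n)}$.

**Proof**

All conjectures contain the first example, and an abandoned language is never conjectured again. So Lemma 1 bounds the number of mind changes.

Let $w\in L$ have length $n$. Let $T$ consist of $w$ and, for each $L'\in\mathcal C$ with $w\in L'$ and $L\not\subseteq L'$, a shortest string of $L-L'$. By Lemma 1 and the subset construction, $T$ has total length $2^{O(n)}$. Every language of $\mathcal C$ containing $T$ contains $L$. Once $T$ has been read, the conjecture contains $L$ and is minimal for a subset of $L$, so it equals $L$. □

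The next theorem shows that, for $k\ge64$, these bounds are optimal up to the constants in the exponents. It assumes nothing about running time or representations.

**Theorem 3** Let $\mathcal A$ be any learner which identifies $\mathcal C$.

**(1)** If $k\ge64$, then every characteristic sample of $\Sigma^{\ge n}$ contains $2^{\Omega(n)}$ strings of length $2^{\Omega(n)}$, and $\mu_{\mathcal A}(n)\ge2^{\Omega(n)}$.

**(2)** If $k\ge2$, then every characteristic sample of $\Sigma^{\ge n}$ contains at least $|\Sigma|^n$ strings, and $\mu_{\mathcal A}(n)\ge2^{\Omega(\sqrt n)}$.

**(3)** If $k\ge2$ and $\mathcal A$ is consistent and conservative, then $\mu_{\mathcal A}(n)\ge|\Sigma|^n$.

**Proof**

(1) For large $n$, write $n=21m+2+d$ with $m$ even and $0\le d<42$. For $1\le x\le2^{m-1}$, Theorem 1 gives
$$P(\{x\},1)\,\Sigma^d=\Sigma^{\ge n}-z_x\Sigma^d\in\mathcal C .$$
By Lemma 5(1), a characteristic sample meets every $z_x\Sigma^d$. These $2^{m-1}$ sets are disjoint, and their strings are longer than $2^{m-1}$. For mind changes, apply Lemma 5(2) to the chain $P(X,t)\Sigma^d$ $(1\le t<2^m)$, where $X$ prescribes no digit. All its members contain $0^n$.

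(2) By Lemmas 2 and 5(1), a characteristic sample meets each of the disjoint sets $t\Sigma^+$ with $t\in\Sigma^n$. For mind changes, apply Lemma 5(2) to the chain of Theorem 2, appending factors $\Sigma$ to adjust the length.

(3) Begin with $0^n$. As long as fewer than $|\Sigma|^n$ further examples have been given, all examples lie in some $\Sigma^{\ge n}-t\Sigma^+$. By Lemma 5(3), the conjecture then omits a string of $\Sigma^{\ge n}$. Presenting that string forces a mind change. □

### 4.3 Intractability of Class Preserving Learning

A lower bound on update time has to restrict the conjectures. The reason is Pitt's delaying trick [Pit89], which is known to survive consistency and conservativeness [CK09].

**Example 3** The whole class $CLT^{\le k}$ has an efficient learner using deterministic automata. Let $n$ be the length of the first example. When a new conjecture is needed at the $i$th example, the learner runs a fixed procedure for $i$ steps. This procedure lists automata for all concatenations of at most $n$ factors, each language before its proper supersets. If it finishes, the learner outputs the first listed automaton consistent with the examples. Otherwise it outputs an automaton accepting exactly the examples.

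From some point on, new conjectures come from the finite list, so the learner converges. Its last conjecture contains the target, and is either a set of examples or minimal for one. Hence it equals the target. □

This learner merely postpones exhaustive search, and Theorem 3 applies to it. A class preserving learner cannot postpone the search, since by Lemma 5(3) each of its conjectures is minimal for the examples.

**Theorem 4** Over any fixed alphabet with at least two letters, $CLTS^{\le1}$ has an efficient class preserving learner, for some class of representations, if and only if $\mathrm P=\mathrm{NP}$.

We use the following problem, which is NP-complete [RU81]: given binary strings $x_1,\dots,x_r$ and an integer $n$, do they have a common supersequence of length at most $n$? We may assume that the strings are nonempty and that $1\le n\le\sum_i|x_i|$.

Let $\Delta=\{0,1\}$. Define a homomorphism $g$ by $g(0)=0^{2n+1}1$ and $g(1)=1^{2n+1}0$, and put
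$$S=\{0^n,\ 1^n,\ g(x_1),\dots,g(x_r)\},\qquad z=(01)^{2n}.$$

**Lemma 7** Let $L$ be any language minimal for $S$ in $CLTS^{\le1}$. Then $z\notin L$ iff $x_1,\dots,x_r$ have a common supersequence of length at most $n$.

**Proof**

Write $L=L_1\cdots L_m$, where $L_j$ has the triple $\langle A_j,B_j,C_j\rangle$. Since $0^n,1^n\in L$, we have $m\le n$, and every factor contains a power of $0$ and a power of $1$. Hence $\Delta\subseteq A_j\cap B_j$ and $\Delta\subseteq L_j$ for all $j$.

Call a factor *full* if $\Delta\subseteq C_j$. If some factor of $L$ is full, then $L\supseteq\Delta^{\ge n}$, so $z\in L$. On the other hand, every substring of $z$ of length at least four has both letters in its interior. Since $|z|=4n$, a concatenation of at most $n$ factors, none of them full, does not contain $z$.

Suppose that $z\notin L$, so that no factor is full. Choose $y_j\in\Delta$ with $C_j\cap\Delta\subseteq\{y_j\}$. Let $a_1\cdots a_s$ be one of the strings $x_i$, and fix a parse of $g(a_1)\cdots g(a_s)$. At most $2n$ letters are first or last in their pieces. So, in each block $g(a_b)$, one of the $2n+1$ letters $a_b$ is interior to a piece, say the $j_b$th. Then $y_{j_b}=a_b$.

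Moreover $j_b<j_{b+1}$. Otherwise the last letter of $g(a_b)$ would be interior to the same piece, and that factor would be full. Thus $y_1\cdots y_m$ is a common supersequence.

Conversely, suppose that there is a common supersequence, and pad it to $y_1\cdots y_n$. Let $U_c$ be the strictly 1-testable language with triple $\langle\Delta,\Delta,\{c\}\rangle$, and put $U=U_{y_1}\cdots U_{y_n}$. Then $0^n,1^n\in U$ and $z\notin U$.

Let $x_i=a_1\cdots a_s$ occur in $y_1\cdots y_n$ at positions $j_1<\dots<j_s$. Divide $1,\dots,n$ into $s$ consecutive intervals, the $b$th containing $j_b$. The factors of the $b$th interval parse $g(a_b)$: each takes one letter, except the $j_b$th, which takes the rest. This is valid because every nonempty substring of $g(a_b)$ is in $U_{a_b}$.

Hence $S\subseteq U\subsetneq\Delta^{\ge n}$. By minimality, $L$ does not contain $\Delta^{\ge n}$. So $L$ has no full factor, and $z\notin L$. □

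**Proof of Theorem 4**

Suppose that the learner exists. Give it the members of $S$ and then $z$. By Lemma 5(3), its conjecture after $S$ is minimal for $S$, and it changes this conjecture on reading $z$ iff the conjecture omits $z$. By Lemma 7, this decides the supersequence problem in polynomial time. We only compare two outputs of the learner, so the choice of representations is irrelevant.

Conversely, suppose that $\mathrm P=\mathrm{NP}$. Let $\prec$ order strings by length and then lexicographically. Write $L<L'$ if the least string on which $L$ and $L'$ differ belongs to $L'$. This linear order extends proper inclusion.

For a finite nonempty $S\subseteq\Sigma^+$, let $H(S)$ be the least language of the class containing $S$. It exists by Lemma 1, and it is minimal for $S$. We use $S$ itself as a representation of $H(S)$. This is class preserving, since $L=H(T)$ for the sample $T$ constructed in Lemma 6.

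We have $w\in H(S)$ iff there is a concatenation $L\supseteq S\cup\{w\}$ with the following property:

> for every concatenation $L'\supseteq S$ and every $u\preceq w$ in $L-L'$, there is $u'\prec u$ in $L'-L$.

Indeed, $H(S)$ has this property, and every $L\supseteq S$ having it agrees with $H(S)$ on all strings up to $w$. All quantified objects have polynomial size, and membership in a given concatenation is decidable in polynomial time. So membership in $H(S)$ lies in the polynomial hierarchy, which equals $\mathrm P$.

The learner keeps its conjecture while it is consistent, and otherwise outputs the set of all examples. It is efficient, and it identifies the class by Lemma 6. □

### 4.4 Local Parsability

A *parse set of length $l$* is a set of pairs $(u,v)$ of strings of length at most $l$. It *marks* a position strictly inside a string if, for one of its pairs, the part to the left ends with $u$ and the part to the right begins with $v$. A concatenation $L_1\cdots L_m$ of strictly $j$-testable factors ($j\le k$) is in $(k,l)$-$CLTS$ if some parse set of length $l$ marks exactly $m-1$ positions in each of its strings, and these marks give a parse [KY94].

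The learner of [KY94] for this class is Angluin's algorithm for $(k+2l)$-reversible languages [Ang82]. It merges states in the prefix tree of the examples, so one polynomial bounds its update time for all alphabets. This feature cannot be combined with class preservation.

**Theorem 5** Fix $k\ge2$ and $l\ge1$. Unless $\mathrm P=\mathrm{NP}$, there is no algorithm which, given $\Sigma$, is a consistent, conservative and class preserving learner for $(k,l)$-$CLTS$ over $\Sigma$, with update time polynomial in $|\Sigma|$ and the total length of the examples.

**Proof**

The following problem is NP-complete [GJ79, problem LO4]: given three-element subsets, called clauses, which cover a set $V$, is there $X\subseteq V$ meeting each clause in exactly one element?

Put $\Sigma=V\cup\{0,\#\}$ and $R=k+2l$. Let $S$ consist of

- the strings $0^i\#0^{i'}$ for $0\le i\le R$ and $1\le i'\le R$;
- the strings $0^Ra0^Rb0^Rc0^{i'}$ for $1\le i'\le R$ and every ordering $a,b,c$ of every clause.

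Let $L$ be minimal for $S$ in $(k,l)$-$CLTS$. As in Theorem 4, it suffices to prove that $0^R\notin L$ iff a solution $X$ exists. Since $\#0\in L$, there are at most two factors.

*Two factors.* Every string of $L$ has exactly one mark. No pair of the parse set lies in $0^*\times0^*$, since such a pair would mark a clause string more than once. Hence $0^R\notin L$.

In $0^Ra0^Rb0^Rc0^R$, each mark comes from a pair covering one of $a,b,c$. Since $R>2l$, the marks due to different letters are distinct, and the number $\omega(a)$ of marks due to $a$ depends only on $a$. So $\omega(a)+\omega(b)+\omega(c)=1$ for every clause, and $\{a\mid\omega(a)=1\}$ is a solution.

*One factor.* Now $L$ is strictly $j$-testable for some $j\le k$, with a triple $\langle A,B,C\rangle$. Call a string *sparse* if it has at most one letter other than $0$. Since $S\subseteq L$, the set $C$ contains all sparse strings of length $j$, the set $B$ contains those ending in $0$, and the set $A$ contains those over $\{0,\#\}$. In particular $0^R\in L$. We show that a solution $X$ would contradict minimality.

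Put $d=\max(j,2)$ and $Y=X\cup\{\#\}$. Let $W$ be the set of sparse strings of length $d$ without letters of $Y$. Define two strictly $d$-testable languages.

- $L_1$ has the triple $\langle\{0^d,0^{d-1}\#\},\ 0^{d-1}Y,\ W\rangle$, and its strings shorter than $d$ are those in $0^*\#$.
- $L_2$ has the triple $\langle\{0^d\},\ W\cap\Sigma^*0,\ W\rangle$, and its strings shorter than $d$ are those in $0^+$.

A string of $L_1$ beginning with $0^{d-1}\#$ cannot continue, because its second substring of length $d$ would be in neither $W$ nor $0^{d-1}Y$. Hence each string of $L_1$ has exactly one letter of $Y$, at its end. Strings of $L_2$ begin with $0$ and have no letter of $Y$. The parse set $\{(y,0)\mid y\in Y\}$ therefore shows that $L_1L_2\in(k,l)$-$CLTS$. Cutting each string of $S$ after its unique letter of $Y$ shows that $S\subseteq L_1L_2$.

Let $w\in L_1L_2$. If $|w|<j$, then $w$ has the form $0^i\#0^{i'}$ and is in $S$. Otherwise its first $j$ letters are in $\{0,\#\}$, its last letter is $0$, and all its substrings of length $j$ are sparse. In both cases $w\in L$. Since $0^R\notin L_1L_2$, we obtain $S\subseteq L_1L_2\subsetneq L$, a contradiction. □

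## 5 Concluding Remarks

For $k\ge64$, the identifiability theorem of [KY94] admits no subexponential bound on the number of examples, their length, or the number of mind changes. The first two lower bounds hold even for the target $\Sigma^{\ge n}$, whose minimal automaton has $n+1$ states. For $k=1$, Theorem 4 makes precise the intractability suggested in [KY94], already over two letters. These are worst-case results, and they make no claim about particular biological data.

Three limitations remain. First, for $2\le k<64$ and unrestricted learners, our bounds on mind changes leave a gap between $2^{\Omega(\sqrt n)}$ and $2^{O(n)}$. Second, Theorem 5 answers the question of [KY94] only when the alphabet is part of the input, and says nothing about a fixed alphabet. Third, we have not decided whether the hardness in Theorem 4 extends to $CLTS^{\le k}$ with $k\ge2$, or to $CLT^{\le k}$. Its proof rests on the fact that the three strings $0^n$, $1^n$ and $(01)^{2n}$ force all of $\{0,1\}^{\ge n}$. By Lemma 2, no set of fewer than $2^n$ strings does so when $k\ge2$, and a different argument would be needed there.

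## References

[AAEK13] D. Angluin, J. Aspnes, S. Eisenstat and A. Kontorovich. On the learnability of shuffle ideals. *Journal of Machine Learning Research*, vol.14, pp.1513-1531, 2013

[ABCK25] M. Arenas, P. Barceló, L. Cofré and A. Kozachinskiy. Language generation in the limit: complexity barriers and implications for learning. arXiv:2511.05759, 2025

[Ang80] D. Angluin. Inductive inference of formal languages from positive data. *Information and Control*, vol.45, pp.117-135, 1980

[Ang82] D. Angluin. Inference of reversible languages. *Journal of the ACM*, vol.29, pp.741-765, 1982

[CK09] J. Case and T. Kötzing. Difficulties in forcing fairness of polynomial time inductive inference. *Proc. of Algorithmic Learning Theory*, 2009

[EKSW05] K. Ellul, B. Krawetz, J. Shallit and M. Wang. Regular expressions: new results and open problems. *Journal of Automata, Languages and Combinatorics*, vol.10, pp.407-437, 2005

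[FMMS18] H. Fernau, F. Manea, R. Mercaş and M. L. Schmid. Revisiting Shinohara's algorithm for computing descriptive patterns. *Theoretical Computer Science*, vol.733, pp.44-54, 2018

[GJ79] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979

[Gol67] E. M. Gold. Language identification in the limit. *Information and Control*, vol.10, pp.447-474, 1967

[Hig97] C. de la Higuera. Characteristic sets for polynomial grammatical inference. *Machine Learning*, vol.27, pp.125-138, 1997

[HKY98] T. Head, S. Kobayashi and T. Yokomori. Locality, reversibility, and beyond: learning languages from positive data. *Proc. of Algorithmic Learning Theory*, Lecture Notes in Artificial Intelligence **1501**, pp.191-204, 1998

[KMT17] M. Krötzsch, T. Masopust and M. Thomazo. Complexity of universality and related problems for partially ordered NFAs. *Information and Computation*, vol.255, pp.177-192, 2017

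[KY94] S. Kobayashi and T. Yokomori. Learning concatenations of locally testable languages from positive data. *Proc. of Algorithmic Learning Theory*, 1994

[LS06] W. Luo and O. Schulte. Mind change efficient learning. *Information and Computation*, vol.204, pp.989-1011, 2006

[MNS09] W. Martens, F. Neven and T. Schwentick. Complexity of decision problems for XML schemas and chain regular expressions. *SIAM Journal on Computing*, vol.39, pp.1486-1530, 2009

[MP71] R. McNaughton and S. Papert. *Counter-Free Automata*. MIT Press, 1971

[MS72] A. R. Meyer and L. J. Stockmeyer. The equivalence problem for regular expressions with squaring requires exponential space. *Proc. of 13th Symposium on Switching and Automata Theory*, pp.125-129, 1972

[Pit89] L. Pitt. Inductive inference, DFAs, and computational complexity. *Proc. of Analogical and Inductive Inference*, Lecture Notes in Artificial Intelligence **397**, pp.18-44, 1989

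[RU81] K.-J. Räihä and E. Ukkonen. The shortest common supersequence problem over binary alphabet is NP-complete. *Theoretical Computer Science*, vol.16, pp.187-198, 1981

[WZ94] R. Wiehagen and T. Zeugmann. Ignoring data may be the only way to learn efficiently. *Journal of Experimental and Theoretical Artificial Intelligence*, vol.6, pp.131-144, 1994
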